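# ON THE BEST ORTHONORMAL BASIS FOR JUMPS, AND ITS EFFICIENCY RELATIVE TO LOCAL SMOOTHING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Fan, Hall, Martin and Patil argued that locally smoothed kernel estimators have the advantage over wavelet estimators on smooth curves, while crediting wavelets with excellent performance at irregularities. We determine how good that performance can be made at jumps. Consider samples of size $n$ from two-level densities on the circle with $m$ well-separated jumps at random positions, where $n/m\to\infty$. In every real orthonormal basis chosen without knowledge of the positions, ideal term-by-term shrinkage has average mean integrated squared error at least $\{1-o(1)\}(m/n)\log_2(n/m)$. The Haar basis attains this bound. For the best symmetric unimodal kernel with ideal local bandwidth, the error is asymptotic to $(m/n)\log(n/m)$. On these densities, therefore, the best orthonormal basis has asymptotic efficiency $\log 2=0.693\ldots$ relative to local smoothing. The proof also gives a sharp result in approximation theory. In any real orthonormal system, and for almost every $t$, the best $k$-term approximation to the indicator of $[0,t]$ has $L^2$ error at least $2^{-k/2-o(k)}$.

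**KEY WORDS AND PHRASES.** Density estimation, discontinuity, Haar basis, ideal shrinkage, local bandwidth, lower bound, nonlinear approximation, wavelets.

**AMS SUBJECT CLASSIFICATION.** Primary 62G07, Secondary 41A46, 42C40, 62G20.

**SHORT TITLE.** Best basis for jumps.

## 1. Introduction.

Fan, Hall, Martin and Patil (1993) compared two ways of adapting a curve estimator to local features: adjusting the terms of a wavelet expansion, and varying the bandwidth of a kernel. They found thresholding too crude for smooth curves. They considered improving it by shrinking each coefficient optimally, and by letting the primary resolution vary with location. They did not dispute the merit of wavelets at discontinuities, and their theorem on local bandwidth choice concerns smooth densities.

We ask how far such improvements can go at a discontinuity. We allow every coefficient to be shrunk by an oracle who knows the density. We also allow the wavelets to be replaced by any real orthonormal basis, redesigned for each sample size, provided the designer does not know where the jumps lie. For a natural family of two-level densities, no such basis improves on Haar's to first order. Moreover, the Haar estimator has asymptotically about 44% more error than a moving average whose half-width is the distance to the nearest jump. Thus ideal local smoothing has an advantage over ideal orthogonal series shrinkage in a setting usually thought to favour wavelets.

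Earlier general comparisons concern orders of magnitude. Donoho and Johnstone (1994) showed that ideal wavelet selection needs only logarithmically many terms for each break in a piecewise polynomial. Donoho (1993) proved that unconditional bases are optimal among orthonormal bases as regards polynomial rates. Lepski, Mammen and Spokoiny (1997) showed that local bandwidth selection attains the rates of wavelet methods over Besov classes. Marron, Adak, Johnstone, Neumann and Patil (1998) computed exact risks, but for particular bases and curves. Terrell and Scott (1992) and Devroye and Lugosi (2000) discuss the power and the limitations of location-dependent bandwidths.

The closest lower bound known to us is that of Kashin (2002). He proved that in any orthonormal system, the worst error of $k$-term approximation to a step function is at least $C^{-k}$, for some absolute constant $C$. To our knowledge the best exponential rate has not been identified. We show that it is $2^{-k/2}$, and that the lower bound holds at almost every position of the step. Cheon and Shader (2000) proved an extremal property of Haar matrices which concerns exactly vanishing entries. Our starting point is the random-sign argument associated with Hansel (1964), which explains that property. Most of our work goes into the case where coefficients are small but do not vanish.

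Section 2 gives the lower bound for shrinkage, and Section 3 the comparison with kernel estimators. Section 4 states the underlying approximation results. All proofs are in Section 5.

## 2. Ideal shrinkage in an arbitrary basis.

**2.1. Introduction and summary.** Subsection 2.2 describes the densities, subsection 2.3 the estimators, and subsection 2.4 the main result. We work on $[0,1]$ with its ends identified, so that boundary effects play no part. Logarithms are natural unless marked otherwise. We write $|\cdot|$ for the Lebesgue measure of a subset of $[0,1]$, and for the size of a set of indices.

**2.2. The densities.** Fix a jump height $0<\alpha\le1$. Let $m\ge2$ be an even integer, possibly depending on $n$, and put
$$\ell=\log(n/m).$$
Choose points $t_j\in T_j=[(j-1)/m,\,(j-\tfrac12)/m]$ for $1\le j\le m$. They cut the circle into arcs with lengths between $1/(2m)$ and $3/(2m)$. Let $A$ be the union of the arcs $(t_j,t_{j+1}]$ with $j$ odd, and define
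$$f^{\pm}=\omega*\{1\pm\alpha(1_A-|A|)\}. \tag{2.1}$$
Here $\omega$ is any probability measure on $[-1/n,1/n]$ that does not depend on the $t_j$. A point mass at zero gives step densities. A smooth $\omega$ gives infinitely differentiable densities with steep edges. In all cases,
$$\tfrac14\le f^\pm\le\tfrac74,\qquad f^++f^-=2, \tag{2.2}$$
and the convolution changes the density by at most $2m/n$ in squared $L^2$ norm.

Risks will be averaged over the two signs, and over independent $t_j$ uniformly distributed on $T_j$. A bar denotes this average.

**2.3. Definition of the estimators.** Let $X_1,\dots,X_n$ be a random sample from $f$, and let $\Phi=\{e_i,\ i\ge1\}$ be a real orthonormal basis of $L^2[0,1]$. Put
$$b_i=\int fe_i,\qquad \hat b_i=n^{-1}\sum_{j=1}^n e_i(X_j),\qquad v_i=\operatorname{var}e_i(X_1).$$
We consider estimators $\sum\tilde b_ie_i$ in which each coefficient has one of the forms
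$$\tilde b_i=s_i\hat b_i\quad(s_i\text{ real}),\qquad \tilde b_i=\hat b_i\,I(|\hat b_i|>\tau_i)\quad(0\le\tau_i\le\ell n^{-1/2}). \tag{2.3}$$
The form, and the constant $s_i$ or $\tau_i$, are non-random but may depend on $f$. Let $r_i$ be the infimum of $E(\tilde b_i-b_i)^2$ over these choices. By Parseval's identity, the infimum of mean integrated squared error is
$$R(f,\Phi)=\sum_i r_i .$$

For a wavelet basis, (2.3) covers linear projection, ideal inclusion or exclusion of terms, and the ideal shrinkage of Fan et al. (1993, subsection 2.4). It covers any change of primary resolution by powers of two, depending on both location and $f$. When $m\le n^{1-\gamma}$ for fixed $\gamma>0$, it also covers hard thresholding at a fixed multiple of $(n^{-1}\log n)^{1/2}$, for large $n$.

**2.4. The lower bound.**

**THEOREM 1.** *There are constants $C$ and $\ell_0$, depending only on $\alpha$, such that the following holds for the densities (2.1) whenever $\ell\ge\ell_0$. For every real orthonormal basis $\Phi$,*
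$$\bar R(\Phi)\ge\frac mn\Big\{\log_2(n/m)-C\ell^{1/2}\log\ell\Big\}. \tag{2.4}$$
*For the Haar basis,*
$$\bar R(\Phi)\le\frac mn\big\{\log_2(n/m)+C\big\}. \tag{2.5}$$

The basis may depend on $n$, $m$, $\alpha$ and $\omega$, but not on the positions or the sign over which we average. Its elements need not be localized, bounded or related by dilation. The number of jumps may be fixed, or may grow at any rate $o(n)$.

The theorem does not cover bases fitted to the jump positions, redundant transforms, or rules that pool several empirical coefficients.

## 3. Ideal local bandwidth choice.

Let $K$ be a symmetric probability density that is non-increasing on $(0,\infty)$. The kernel estimator on the circle is
$$\hat f_h(x)=(nh)^{-1}\sum_{j=1}^n\sum_{z\in\mathbb Z}K\{(x-X_j+z)/h\}.$$
The counterpart of $R(f,\Phi)$ is the risk with the best non-random bandwidth at each point,
$$R(f,K)=\int_0^1\inf_{h>0}E\{\hat f_h(x)-f(x)\}^2\,dx .$$

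**THEOREM 2.** *There are constants $C$ and $\ell_0$, depending only on $\alpha$, such that for the densities (2.1), for $\ell\ge\ell_0$, and for every kernel $K$ as above,*
$$\bar R(K)\ge\frac mn\big\{\log(n/m)-C\log\ell\big\}. \tag{3.1}$$
*For the uniform kernel on $[-1,1]$,*
$$\bar R(K)\le\frac mn\big\{\log(n/m)+C\big\}. \tag{3.2}$$

Together, Theorems 1 and 2 show that as $n/m\to\infty$,
$$\frac{\inf_K\bar R(K)}{\inf_\Phi\bar R(\Phi)}\longrightarrow\log2 . \tag{3.3}$$

The bandwidth that achieves (3.2) is $\max\{d(x)-n^{-1},\,n^{-1}\}$, where $d(x)$ is the distance from $x$ to the nearest $t_j$. It does not rely on cancellation between positive and negative biases.

Formula (3.3) compares two oracles. We do not claim that either risk is minimax, or that cross-validation finds this bandwidth.

## 4. Sparse approximation of a step.

Call a sequence of real functions $e_i$ a *Parseval frame* if $\sum_i(\int ge_i)^2=\int g^2$ for all $g\in L^2[0,1]$. Taking $g=e_i$ shows that $\|e_i\|\le1$. Frames arise here because we shall restrict a basis to a subinterval. Theorem 1 rests on the following result, in which $H$ is a set of coefficients that are supplied free of charge.

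**PROPOSITION.** *Let $\{e_i\}$ be a Parseval frame, and let $x_i(t)=x_i(0)+\int_0^te_i$, where the $x_i(0)$ are arbitrary real numbers. Let $L\ge1$ be an integer, let $q\ge\max(L,2)$, and let $H$ be a set of indices with $\sum_{i\in H}\|e_i\|^2\le q$. Suppose that for each $t$ in a set of measure greater than $1/q$, there is a set $S(t)$ of at most $k$ indices such that*
$$\sum_{i\notin H\cup S(t)}x_i(t)^2\le2^{-L}. \tag{4.1}$$
*Then $k\ge L-C_0L^{1/2}\log q$, where $C_0$ is an absolute constant.*

For an orthonormal system $\Phi$, let $\sigma_k(t)$ be the $L^2$ distance from $1_{[0,t]}$ to the set of linear combinations of at most $k$ elements of $\Phi$.

**THEOREM 3.** *There is an absolute constant $C$ such that, for every real orthonormal system in $L^2[0,1]$ and every $k\ge2$,*
$$\sigma_k(t)^2\ge2^{-k}\exp(-Ck^{1/2}\log k) \tag{4.2}$$
*for all $t$ outside a set of measure at most $k^{-2}$. In particular, $\liminf_k\sigma_k(t)^{1/k}\ge2^{-1/2}$ for almost every $t$. For the Haar basis, $\sigma_k(t)^2\le2^{-k-1}$ for all $t$.*

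Orthogonality cannot be weakened to the Riesz basis property. To see this, divide each $b$-adic interval $I$ into equal parts $I_1,\dots,I_b$. Take the constant function together with
$$|I|^{-1/2}\{1_{I_1\cup\dots\cup I_r}-(r/b)1_I\},\qquad1\le r<b .$$
Groups belonging to different $I$ are orthogonal and have the same nonsingular Gram matrix, so this is a Riesz basis. The expansion of $1_{[0,t]}$ uses at most two of these functions at each level. Hence $2J+1$ terms give squared error at most $b^{-J}$, which beats (4.2) for $b>4$ and large $J$.

The source of the base 2 is easiest to see in finite dimensions. Delete the first row of an $M\times M$ orthogonal matrix whose first row is constant. The columns then have pairwise negative inner products. Hence no vector of signs can agree with two different columns at all their nonzero entries. If column $j$ has $k_j$ nonzero entries, choosing the signs at random gives $\sum_j2^{-k_j}\le1$. So the $k_j$ average at least $\log_2M$. This is Hansel's argument.

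Two difficulties arise under (4.1). First, at the finest scale the negative inner products are much smaller than the approximation error. We therefore sort the indices by how often they are used, and argue separately in each band of frequencies. Secondly, an increment of $x(t)$ involves two sets $S(t)$, which threatens to lose a factor of two. We avoid this by choosing the length of the increments so that, on average, the second set contributes few new indices from the band.

## 5. Proofs.

### 5.1. Proof of the Proposition.

We divide the argument into five steps.

**Step (i). Notation.** Enlarging $q$ weakens the hypotheses, so at the cost of changing $C_0$ we may take $q=2^Q$ for an integer $Q\ge9$. We may also assume that $k\le L$ and $Q\le L^{1/2}$, since otherwise the conclusion is trivial. Remove from each $S(t)$ any elements of $H$. Put
$$M=2^L,\qquad\varepsilon=M^{-1/2},\qquad B=6\lceil L^{1/2}\rceil,$$
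so that $2^B\ge q^6$.

The set on which (4.1) holds has a compact subset of measure greater than $1/q$. Selecting points greedily from the left, we find in it $\theta_0<\dots<\theta_M$ with gaps at least $1/(qM)$. Write $S_j=S(\theta_j)$, and define the frequency of index $i$ by
$$w_i=M^{-1}|\{j:\ i\in S_j\}|.$$
Then
$$\sum_iw_i\le k(M+1)/M\le k+1\le2q. \tag{5.1}$$

In Steps (ii)–(iv) we fix an integer $\nu$ with $12\le\nu\le L/B$, and put
$$N=2^{L-\nu B},\qquad N'=2^BN,\qquad W=\{i:\ 1/N'<w_i\le1/N\},\qquad\kappa_\nu=\sum_{i\in W}w_i .$$
Call $i$ *rare* if $w_i\le1/N'$. Let $V$ be the union of $H$, the set $\{i:w_i>1/N\}$, and the sets $S_{lM/N}$ for $0\le l\le N$. Every index outside $V$ is either rare or in $W$. Also $W\cap H=\emptyset$, and by (5.1),
$$\sum_{i\in V}\|e_i\|^2\le5qN,\qquad|W|\le2qN'. \tag{5.2}$$
A set of indices used as a subscript on a norm or inner product restricts the sum to that set.

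**Step (ii). Choice of increments.** Let $P=\lfloor\nu/12\rfloor$. There are $M\kappa_\nu$ pairs $(i,j)$ with $i\in W\cap S_j$. The $P$ intervals
$$\big(2^{-u-2B}N^{-1/2},\ 2^{-u+B}N^{-1/2}\big],\qquad u=3B,6B,\dots,3PB,$$
are disjoint. So we may fix one of these values of $u$ such that, with $\lambda=2^{-u-2B}N^{-1/2}$,
$$\big|\{(i,j):\ i\in W\cap S_j,\ \lambda<|x_i(\theta_j)|\le2^{3B}\lambda\}\big|\le M\kappa_\nu/P. \tag{5.3}$$
Put $\delta=2^{-u}/N$ and $D=M\delta$. Since $\nu B\ge4u$ and $u\ge3B$, the number $D$ is an integer and
$$\varepsilon\le2^{-2u}N^{-1/2}\le\lambda,\qquad16q\le D\le M/N'. \tag{5.4}$$

For $0\le j\le M-D$, let $I_j=(\theta_j,\theta_{j+D}]$. Let $a_j$ be the vector with components
$$a_{ji}=|I_j|^{-1}\int_{I_j}e_i=|I_j|^{-1}\{x_i(\theta_{j+D})-x_i(\theta_j)\}.$$
We have $|I_j|\ge\delta/q$. By the frame property, $\|a_j\|^2=|I_j|^{-1}\le q/\delta$, and $\langle a_j,a_{j'}\rangle=0$ when $I_j$ and $I_{j'}$ are disjoint. No point lies in more than $D$ of the intervals $I_j$. Hence
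$$\sum_j|I_j|\le M\delta,\qquad\sum_ja_{ji}^2\le\sum_j|I_j|^{-1}\int_{I_j}e_i^2\le qM\|e_i\|^2. \tag{5.5}$$

Define *blocks* $J_l=(\theta_{(l-1)M/N},\theta_{lM/N}]$ for $1\le l\le N$. Call $j$ *good* if $I_j$ lies within one block, that block has length at most $q/N$, and
$$|I_j|\le q\delta,\qquad\|a_j\|_V^2\le5q^3N,\qquad\|a_j\|_W^2\le2q^3N'. \tag{5.6}$$
Among $j=0,\dots,M-1$, at most $ND\le M/q$ have $I_j$ undefined or not contained in one block. At most $N/q$ blocks are too long, which excludes at most $M/q$ further values. By (5.2), (5.5) and Markov's inequality, each condition in (5.6) excludes at most $M/q$ values. So at least $(1-5/q)M$ values of $j$ are good.

For good $j$, define
$$\Gamma_j=\{i\in W:\ \max(|x_i(\theta_j)|,|x_i(\theta_{j+D})|)>\lambda\}.$$
Suppose $i\in\Gamma_j\setminus S_j$. Then $|x_i(\theta_j)|\le\varepsilon\le\lambda$ by (4.1). Therefore $|x_i(\theta_{j+D})|>\lambda$, and so $i\in S_{j+D}$. Furthermore, by (5.6),
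$$|x_i(\theta_{j+D})|\le\varepsilon+q\delta(2q^3N')^{1/2}\le\big(1+2^{1/2}q^{5/2}2^{B/2}\big)2^{-u}N^{-1/2}\le2^{3B}\lambda .$$
Thus the pair $(i,j+D)$ is counted in (5.3). It follows that
$$\sum_{j\ \mathrm{good}}|\Gamma_j|\le M\kappa_\nu(1+P^{-1}). \tag{5.7}$$

**Step (iii). Bound to inner products.** Write $S_j^*=S_j\cup S_{j+D}$. Call two good values $j,j'$

- *separated* if $I_j\cap I_{j'}=\emptyset$ and $S_j^*\cap S_{j'}^*$ contains no rare index;
- *compatible* if $a_{ji}a_{j'i}\ge0$ for all $i\in\Gamma_j\cap\Gamma_{j'}$.

We claim that a separated, compatible pair satisfies
$$\langle a_j,a_{j'}\rangle_V\le N/(8q). \tag{5.8}$$
Since $\langle a_j,a_{j'}\rangle=0$, it suffices to bound from below the contribution of the indices outside $V$.

A rare index outside $V$ lies outside $H\cup S_j^*$ or outside $H\cup S_{j'}^*$. By (4.1), the part of $a_j$ outside $H\cup S_j^*$ has norm at most $2\varepsilon q/\delta$, and likewise for $j'$. By the Cauchy–Schwarz inequality and (5.4), these indices contribute in absolute value at most
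$$4\varepsilon(q/\delta)^{3/2}\le4q^{3/2}2^{-u/2}N\le4q^{3/2}2^{-3B/2}N.$$

The other indices outside $V$ belong to $W$. Those in $\Gamma_j\cap\Gamma_{j'}$ make a nonnegative contribution. For the rest, note that
$$\|a_j\|_{W\setminus\Gamma_j}\le2(q/\delta)(k\lambda^2+\varepsilon^2)^{1/2}\le3q^{3/2}\lambda/\delta,$$
and likewise for $j'$. By (5.6), they contribute in absolute value at most
$$6q^{3/2}(\lambda/\delta)(2q^3N')^{1/2}\le9q^32^{-3B/2}N.$$
The two errors total at most $13q^{-6}N\le N/(8q)$. This proves (5.8).

**Step (iv). Compatible sets are small.** Let $J$ be a block of length at most $q/N$, and let $y$ be the vector with components $\int_Je_i$. Then $\|y\|^2\le q/N$. The set $V$ contains $H$ and the sets $S_j$ belonging to both endpoints of $J$. Hence the part of $y$ outside $V$ has norm at most $2\varepsilon$. If $I_j\subset J$ then $\langle y,a_j\rangle=1$, and so by (5.4),
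$$\langle y,a_j\rangle_V\ge1-2\varepsilon(q/\delta)^{1/2}=1-2(q/D)^{1/2}\ge\tfrac12 .$$

Take $p$ good values of $j$ with $I_j\subset J$, pairwise separated and compatible. Summing over them, and using (5.6) and (5.8), we obtain
$$\frac{p^2}4\le\|y\|^2\Big\|\sum a_j\Big\|_V^2\le\frac qN\Big(5q^3Np+\frac{p^2N}{8q}\Big)=5q^4p+\frac{p^2}8 .$$
Therefore $p\le40q^4$.

Each $S_j^*$ has at most $2q$ elements, and a rare index belongs to at most $2M/N'$ of these sets. So a given $j$ fails to be separated from at most
$$2D+4qM/N'\le6qM/N'$$
values, itself included. Now let $\mathcal A$ be any set of pairwise compatible good values. By choosing a maximal separated subset of $\mathcal A$ in each block, we see that
$$|\mathcal A|\le N\cdot40q^4\cdot6qM/N'=240\,q^5\,2^{-B}M. \tag{5.9}$$

**Step (v). Random signs, and summation over bands.** Let $\xi_i$, $i\in W$, be independent symmetric signs. The good values $j$ such that $\xi_ia_{ji}\ge0$ for all $i\in\Gamma_j$ are pairwise compatible. A given good $j$ has this property with probability at least $2^{-|\Gamma_j|}$. Taking expectations in (5.9),
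$$\sum_{j\ \mathrm{good}}2^{-|\Gamma_j|}\le240\,q^5\,2^{-B}M .$$
There are at least $M/2$ good values, so the average of $2^{-|\Gamma_j|}$ over them is at most $q^62^{-B}$. By Jensen's inequality, the average of $|\Gamma_j|$ is at least $B-6Q$. Since $P+1\ge\nu/12$, (5.7) now gives
$$\kappa_\nu\ge\frac P{P+1}\Big(1-\frac5q\Big)(B-6Q)\ge B-6Q-\frac{5B}q-\frac{12B}\nu .$$

The sets $W$ for different $\nu$ are disjoint. Summing over $12\le\nu\le L/B$ and using (5.1), we obtain
$$k+1\ge L-12B-6QL/B-5-12B\log L .$$
(If there is no such $\nu$, the right side is negative.) Since $6L^{1/2}\le B\le12L^{1/2}$ and $\log L\le Q$, the Proposition follows. ∎

### 5.2. Proof of Theorem 3.

Completing the system to a basis can only decrease $\sigma_k(t)$. For a basis, $\sigma_k(t)^2$ is the sum of the squared coefficients of $1_{[0,t]}$ after the $k$ largest have been removed.

Take $H=\emptyset$, $x_i(0)=0$, $L=\lfloor k+C_1k^{1/2}\log k\rfloor$ and $q=\max(L,k^2)$. For $C_1\ge2$, the quantity $L^{1/2}\log q$ is at most an absolute constant times $(C_1^{1/2}\log C_1)\,k^{1/2}\log k$. So we may fix $C_1$ such that $L-C_0L^{1/2}\log q>k$ for all $k\ge2$. By the Proposition, the set on which $\sigma_k(t)^2\le2^{-L}$ has measure at most $1/q\le k^{-2}$. This proves (4.2), and the Borel–Cantelli lemma gives the statement for almost every $t$.

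In the Haar basis, retain the constant and one function at each of the first $k-1$ levels. The residual is a centred indicator on an interval of length $2^{1-k}$, whose squared norm is at most $2^{-k-1}$. ∎

### 5.3. Proof of Theorem 1.

In this subsection $E$ and $\Pr$ refer to the random positions $t_j$, except in the first step. Constants $C$ depend only on $\alpha$, and $\ell$ is assumed large.

**Step (i). Risk for one coefficient.** The best linear rule has mean squared error $b_i^2v_i/(nb_i^2+v_i)$. A threshold rule satisfies $|\tilde b_i-b_i|\ge|b_i|$ when $|b_i|\le\tau_i/2$. For $b_i\ne0$ it always satisfies
$$|\tilde b_i-b_i|\ge\frac{|b_i|}{|b_i|+\tau_i}\,|\hat b_i-b_i| .$$
Since $v_i\le7/4$, these facts imply
$$nr_i\ge\tfrac19\min(nb_i^2,v_i),\qquad\text{and}\qquad nr_i\ge(1-2/\ell)v_i\ \text{ if }|b_i|\ge\ell^2n^{-1/2}. \tag{5.10}$$
By (2.2), $v_i\ge\frac14-b_i^2$ and $\sum b_i^2\le4$. The first part of (5.10) therefore gives
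$$\sum_i\min(nb_i^2,1)\le36\,nR(f,\Phi)+16. \tag{5.11}$$

**Step (ii). Reduction to a count.** We may assume that $n\bar R(\Phi)\le2m\ell$, since otherwise (2.4) holds. Put $c_i=\int e_i$ and $G_i(t)=\int_0^t(e_i-c_i)$. The coefficients of $f^\pm$ are
$$b_i^\pm=c_i\pm(y_i+\Delta_i),\qquad y_i=\alpha\sum_{j=1}^m(-1)^jG_i(t_j),$$
where $\Delta_i$ accounts for the convolution with $\omega$, and $\sum\Delta_i^2\le2m/n$. Define
$$\rho_i=\min(nc_i^2,1)+E\min(ny_i^2,1),\qquad H=\{i:\ \rho_i>1/\ell\}.$$
Both $|c_i|$ and $|y_i+\Delta_i|$ are at most $\max(|b_i^+|,|b_i^-|)$. So (5.11) yields
$$\sum_i\rho_i\le Cm\ell,\qquad|H|\le Cm\ell^2. \tag{5.12}$$

Let $\eta=2\ell^2n^{-1/2}$. If $i\notin H$, $|y_i|>\eta$ and $|\Delta_i|\le n^{-1/2}$, then both $|b_i^+|$ and $|b_i^-|$ are at least $\ell^2n^{-1/2}$. At most $2m$ indices have $|\Delta_i|>n^{-1/2}$. By (2.2), the average of $v_i+b_i^2$ over the two signs equals 1. Hence the second part of (5.10) gives
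$$n\bar R(\Phi)\ge(1-2/\ell)\Big\{\sum_{i\notin H}\Pr(|y_i|>\eta)-2m-4\Big\}. \tag{5.13}$$

**Step (iii). Separating the jumps.** Let $\mu_{ij}$ be a median of $G_i(t_j)$, and put $Y_{ij}=\alpha(-1)^j\{G_i(t_j)-\mu_{ij}\}$. Then $y_i$ is a constant plus the sum of the independent variables $Y_{i1},\dots,Y_{im}$.

Fix $i\notin H$, and let $Y'_{ij}$ be an independent copy of $Y_{ij}$. For $0\le z\le n^{1/2}$ we have $E\cos(zy_i)\ge1-2\rho_i$. The squared modulus of the characteristic function of $y_i$ at $z$ is therefore at least $1-4\rho_i$. It is also the product of the numbers $E\cos\{z(Y_{ij}-Y'_{ij})\}$, each of which lies in $[0,1]$. Thus
$$\sum_jE\big[1-\cos\{z(Y_{ij}-Y'_{ij})\}\big]\le-\log(1-4\rho_i)\le8\rho_i .$$
Average this over $z\in[0,n^{1/2}]$. Using $1-x^{-1}\sin x\ge\frac17\min(x^2,1)$ and the symmetrization inequality $\Pr(|Y_{ij}|\ge x)\le2\Pr(|Y_{ij}-Y'_{ij}|\ge x)$, we obtain
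$$\sum_jE\min(nY_{ij}^2,1)\le112\rho_i. \tag{5.14}$$

Let $F_j$ be the event that $|y_i-Y_{ij}|\le2\eta$ and that $|Y_{ij'}|\le3\eta$ for all $j'\ne j$. It is independent of $Y_{ij}$. Its complement has probability at most
$$\Pr(|y_i|>\eta)+\sum_{j'=1}^m\Pr(|Y_{ij'}|>\eta)\le113\rho_i\le113/\ell .$$
The events $F_j\cap\{|Y_{ij}|>3\eta\}$ are disjoint, and each implies $|y_i|>\eta$. Writing $S_j(t_j)=\{i\notin H:|Y_{ij}|>3\eta\}$, we conclude that
$$\sum_{i\notin H}\Pr(|y_i|>\eta)\ge(1-113/\ell)\sum_{j=1}^mE|S_j(t_j)|. \tag{5.15}$$

**Step (iv). Application of the Proposition.** The functions $e_i-c_i$, together with the constant function 1, form a Parseval frame. Give the constant the index 0. Restricting these functions to $T_j$ and rescaling isometrically to $[0,1]$ gives another Parseval frame, $\{e_i^{(j)}\}$. For $i\ge1$, a primitive of $e_i^{(j)}$ is
$$x_i^{(j)}(t)=(2m)^{1/2}\Big\{G_i\Big(\frac{j-1}m+\frac t{2m}\Big)-\mu_{ij}\Big\}.$$
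Use $H\cup\{0\}$ as the free set, and $S_j(t_j)$ as the selected set at the point corresponding to $t_j$. The left side of (4.1) is then
$$Z_j=2m\alpha^{-2}\sum_{i\notin H}Y_{ij}^2\,I(|Y_{ij}|\le3\eta)\le18m\alpha^{-2}\eta^2\sum_{i\notin H}\min(nY_{ij}^2,1).$$
By (5.12) and (5.14),
$$m^{-1}\sum_jEZ_j\le C\ell^5e^{-\ell},\qquad m^{-1}\sum_j\sum_{i\in H\cup\{0\}}\|e_i^{(j)}\|^2\le C\ell^2 .$$
So all but a proportion $C/\ell^2$ of the values of $j$ satisfy
$$EZ_j\le\ell^7e^{-\ell},\qquad\sum_{i\in H\cup\{0\}}\|e_i^{(j)}\|^2\le\ell^4 .$$

For such $j$, take $q=\ell^4$ and $L=\lfloor\log_2(\ell^{-8}e^\ell)\rfloor$. Markov's inequality gives $\Pr(Z_j>2^{-L})\le1/\ell$. The Proposition gives
$$\Pr\big\{Z_j\le2^{-L},\ |S_j(t_j)|\le L-C_0L^{1/2}\log q-1\big\}\le1/q .$$
Therefore
$$E|S_j(t_j)|\ge(1-2/\ell)(L-C_0L^{1/2}\log q-1)\ge\log_2(n/m)-C\ell^{1/2}\log\ell .$$
Substitution into (5.15) and (5.13) proves (2.4).

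**Step (v). The Haar basis.** Retain the constant, and each Haar function whose support has length at least $1/n$ and contains some $t_j$ in its interior. Discard all other terms. The number retained is at most
$$1+\sum_{k\ge0:\ 2^k\le n}\min(2^k,m)\le m\{\log_2(n/m)+4\}.$$
Averaged over the two signs, each retained coefficient has variance at most $1/n$.

Before convolution, a level with $2^k>n$ has at most $m$ nonzero coefficients, each with square at most $2^{-k}$. The discarded squares thus total at most $2m/n$. By the triangle inequality, they total at most $8m/n$ after convolution. This proves (2.5). ∎

### 5.4. Proof of Theorem 2.

Fix the positions $t_j$, and let $d=d(x)$ be the distance from $x$ to the nearest of them.

**Step (i). Upper bound.** Use the uniform kernel. If $d\ge2/n$, take $h=d-1/n$. The density is constant on the window, so the estimator is unbiased, with variance at most $f(x)/(2nh)$. By (2.2), after averaging over signs these points contribute at most
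$$2m\int_{1/n}^{1/m}\frac{dh}{2nh}=\frac{m\ell}n .$$
The remaining points have measure $4m/n$. There the choice $h=1/n$ gives mean squared error at most 2. This proves (3.2).

**Step (ii). Lower bound.** Suppose $\ell^5/n\le d\le1/(m\ell)$, and put $d'=(1+1/\ell)d$. Extend $f$ periodically. The value $f(x)$ is either the maximum or the minimum of $f$.

For every $u\ge d'$, the opposite extreme is taken on a proportion at least $c/\ell$ of $[x-u,x+u]$, where $c>0$ is absolute. Indeed, for $u\le1/(4m)$ the arc beyond the nearest jump supplies a proportion at least $(u-d-n^{-1})/(2u)$. For larger $u$ the proportion is bounded below by a constant, because the arcs alternate and have lengths between $1/(2m)$ and $3/(2m)$.

Fix $h>0$. The density $h^{-1}K(\cdot/h)$ is a mixture of uniform densities on intervals $[-u,u]$, and all their biases at $x$ have the same sign. There are two cases.

*Case 1. The scaled kernel has mass more than $1/\ell$ outside $[-d',d']$.* Then the mixture gives weight more than $1/\ell$ to $u>d'$. For large $\ell$ the squared bias is at least
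$$c^2\alpha^2\ell^{-4}\ge\ell^{-5}\ge f(x)/(2nd).$$

*Case 2. That mass is at most $1/\ell$.* Write $\hat f_h(x)=n^{-1}\sum w(X_j)$. The density equals $f(x)$ within distance $d-1/n$ of $x$, and is at least $1/4$ everywhere. By the Cauchy–Schwarz inequality,
$$\int w^2f\ge(1-1/\ell)^2\Big/\int_{x-d'}^{x+d'}f^{-1}\ge(1-C/\ell)\frac{f(x)}{2d}.$$
Also $(\int wf)^2\le4\le4/(\ell d)$. So, after enlarging $C$, the variance is at least $(1-C/\ell)f(x)/(2nd)$.

In both cases the mean squared error is at least $(1-C/\ell)f(x)/(2nd)$. Averaging over signs, and integrating over both sides of each jump, we obtain
$$\bar R(K)\ge(1-C/\ell)\,\frac mn\,(\ell-6\log\ell),$$
which proves (3.1). ∎

## REFERENCES

CHEON, G.-S. AND SHADER, B.L. (2000). Sparse orthogonal matrices and the Haar wavelet. *Discrete Appl. Math.* **101**, 63–76.

DEVROYE, L. AND LUGOSI, G. (2000). Variable kernel estimates: on the impossibility of tuning the parameters. In *High Dimensional Probability II*. Boston: Birkhäuser.

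DONOHO, D.L. (1993). Unconditional bases are optimal bases for data compression and for statistical estimation. *Appl. Comput. Harmon. Anal.* **1**, 100–115.

DONOHO, D.L. AND JOHNSTONE, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.

FAN, J., HALL, P., MARTIN, M. AND PATIL, P. (1993). On local smoothing of nonparametric curve estimators. Institute of Statistics Mimeo Series #2309, University of North Carolina, Chapel Hill.

HANSEL, G. (1964). Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables. *C. R. Acad. Sci. Paris* **258**, 6037–6040.

KASHIN, B.S. (2002). On lower estimates for $n$-term approximation in Hilbert spaces. In *Approximation Theory: A Volume Dedicated to Blagovest Sendov*. Sofia: DARBA.

LEPSKI, O.V., MAMMEN, E. AND SPOKOINY, V.G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25**, 929–947.

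MARRON, J.S., ADAK, S., JOHNSTONE, I.M., NEUMANN, M.H. AND PATIL, P. (1998). Exact risk analysis of wavelet regression. *J. Comput. Graph. Statist.* **7**, 278–309.

TERRELL, G.R. AND SCOTT, D.W. (1992). Variable kernel density estimation. *Ann. Statist.* **20**, 1236–1265.
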